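# Counting and finding the nearby, well-conditioned transition states of a stable minimum in large systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvector-following methods reach a transition state only from a good initial state. This paper gives a complete rule for choosing such states in a class of large systems. The potential is a sum of $n$ terms with Lipschitz Hessians, each depending on boundedly many linear coordinates, and the given minimum is uniformly stable in these coordinates. We consider the index-1 saddle points that have spectral gap $\gamma$ and are joined to the minimum by a steepest descent path of length at most $R$, in units set by the minimum. We prove that there are at most $n\exp(O(R^2\log^4(2R/\gamma)))$ of them. We also construct initial states from which iterative minimization converges quadratically to every one of them. After one linear algebra step of cubic cost, the construction costs the equivalent of a number of force evaluations independent of $n$. No periodicity and no decay of the elastic response are assumed. Examples show that the exponent $R^2$ is optimal up to logarithms, and that neither the length bound nor the gap can be dropped.

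*Keywords:* Saddle point; Transition states; Energy landscape; Iterative minimization; Global search

## 1. Introduction

At low temperature, a solid or a large molecule leaves a local minimum of its energy through an index-1 saddle point. To predict the rate and outcome of this escape, one needs all the relevant saddle points on the boundary of the basin. Usually only the minimum is known in advance.

The standard tools are surface-walking methods, such as the dimer method [1], the activation–relaxation technique [2] and the gentlest ascent dynamics [3]. Gao, Leng and Zhou unified them in the iterative minimization formulation (IMF), which converges quadratically [4], and gave an efficient implementation [5]. They identified the choice of initial states as the main remaining difficulty. They also observed that no theory tells one where to leave the convex region around a minimum, and suggested a combination with random sampling [5, Sections 3.5 and 5].

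Later theory has not resolved this. Levitt and Ortner [6] proved convergence inside certain index-1 regions, and showed that walkers can be trapped elsewhere. The results of [7] concern initial states in an index-1 region, and those of [8,9] are local. Particle and population methods [10,11] explore more widely, but we know of no bound on their cost that is uniform in the size of the system. Branch and bound finds all transition states [12], at a worst-case cost exponential in the dimension. For general smooth functions such a cost is unavoidable, because a bump near the minimum can lie in any of exponentially many directions.

Experience with atomistic systems is much better. Doye and Wales [13,14] argued that the number of transition states per minimum grows only linearly with the number of atoms, by treating the system as a union of independent parts. Adaptive kinetic Monte Carlo methods rely on the same picture when they displace small groups of atoms at random [15,16]. The parts of a solid are not independent, however, since elastic interactions have long range. The rigorous theory of crystal defects [17,18] controls the far field of a *given* minimum or saddle point, but it does not say which saddle points exist.

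The contribution of this paper is to prove the linear law as an upper bound, and to turn it into a complete search. We assume that the potential is a sum of $n$ smooth terms of bounded rank and that the minimum is uniformly stable. We treat the saddle points with a given spectral gap and a descent path of bounded length.

- There are $O(n)$ such transition states, and $O(n^m)$ such saddle points of index $m$ (Theorem 1).
- After cubic-cost linear algebra with the Hessian at the minimum, $O(n)$ operations produce initial states from which the IMF reaches all these transition states (Theorem 2).
- The linear law is false without the length bound, even for bounded barriers. It is also false without the gap (Theorem 4).

To our knowledge, this is the first completeness guarantee for saddle search in interacting systems whose cost is not exponential in the system size. Its constants are far too large for direct use, and we report no computations.

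Three ideas are borrowed. Splitting a state of bounded norm into almost independent pieces is concentration–compactness [19]. Bounding the number of pieces by the Morse index is familiar from geometric analysis [20]. Representing a defect by a few forces acting on a harmonic medium goes back to Kanzaki [21]. We add two things: a notion of neighbor derived from the normal modes, which needs no geometry, and a proof that the energy of each piece almost decreases along the descent path.

Section 2 states the problem and the results. Section 3 proves that the saddle points are localized, and Section 4 presents the algorithm. Section 5 gives the examples, and Section 6 is a summary. Appendix A relates path length to barrier height.

## 2. Transition states around a stable minimum

### 2.1. The problem

We consider a partially separable potential [22] on $\mathbb R^d$,

$$V(x)=\sum_{i=1}^n V_i(D_ix),\qquad D_i:\mathbb R^d\to\mathbb R^p\ \text{ linear},$$

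and call the indices $i$ *sites*. Let $a$ be a critical point with positive definite Hessian $H_0$. We make two assumptions throughout.

**(A1)** Each $\nabla^2V_i$ is $M$-Lipschitz.

**(A2)** $u^{\mathsf T}H_0u\ge\mu\sum_i|D_iu|^2$ for all $u$.

Typically $D_ix$ lists the bond vectors at atom $i$. Pair and embedded-atom potentials with fixed neighbor lists satisfy (A1) once their cutoffs and singularities are smoothed. An example is the smoothed version of the Morse model in [5, Section 4.2]. Assumption (A2) is the usual strong stability condition [17]. It compares energy with strain, so it allows acoustic modes of arbitrarily low frequency. Statements about growth in $n$ refer to fixed $p$, $M$ and $\mu$.

We use the *energy inner product* $\langle u,v\rangle=u^{\mathsf T}H_0v$, with norm $\|\cdot\|$. Gradients, Hessians and adjoints on $\mathbb R^d$ refer to it, and $|\cdot|$ denotes the Euclidean norm. Put $B_i=\sqrt\mu D_i$ and $\ell_0=\mu^{3/2}/M$. Write $x=a+\ell_0u$, subtract $V(a)$, and divide the energy by $\ell_0^2$. Taylor expansion of each term gives the normal form

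$$V(u)=\tfrac12\|u\|^2+\sum_{i=1}^n\phi_i(B_iu),\qquad \sum_i|B_iu|^2\le\|u\|^2. \tag{1}$$

Here $\phi_i$ and its first two derivatives vanish at $0$, and $\nabla^2\phi_i$ is 1-Lipschitz. Hence

$$|\nabla\phi_i(z)|\le\tfrac12|z|^2,\qquad \|\nabla^2\phi_i(z)\|\le|z|. \tag{2}$$

For a set $A$ of sites let $B_Au=(B_iu)_{i\in A}$, so that $\|B_A\|\le1$. We write $B$ when $A$ contains all sites. The gradient and Hessian of $V$ are

$$g(u)=u+\sum_iB_i^*\nabla\phi_i(B_iu),\qquad H(u)=I+\sum_iB_i^*\nabla^2\phi_i(B_iu)B_i .$$

The map $H$ is 1-Lipschitz, and it remains so if some of the $\phi_i$ are deleted. On the convex region

$$\Omega=\{u:\ \max_i|B_iu|\le\tfrac12\}$$

we have $H(u)\ge\frac12I$ and $V(u)\ge\frac14\|u\|^2$.

Steepest descent may be taken in any fixed inner product, scaled so that its norm dominates $\|\cdot\|$. The flow is then

$$\dot u=-Kg(u),\qquad K=Q^2,\quad Q=Q^*,\quad 0<Q\le I. \tag{3}$$

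In that inner product, the speed and the size of the force both equal $\|Qg\|$. Length means $\int\|Qg\|\,dt$, which is at least $\int\|\dot u\|\,dt$. No lower bound on $K$ is assumed.

Ordinary Euclidean descent is the case $K=H_0/\lambda_{\max}(H_0)$. A path of Euclidean length $\ell$ in the original variables then has length $\lambda_{\max}(H_0)^{1/2}\ell/\ell_0$.

**Definition.** Let $R\ge1$ and $0<\gamma\le1$. A critical point $s$ has *gap* $\gamma$ if $H(s)$ has no eigenvalue in $(-\gamma,\gamma)$. It is *within reach* $R$ if (3) has a solution on some interval $(-\infty,T]$ with

$$u(-\infty)=s,\qquad u(T)\in\Omega,\qquad \int_{-\infty}^T\|Qg(u)\|\,dt+\|u(T)\|\le R. \tag{4}$$

For $m\ge1$, let $\mathcal S_m(R,\gamma)$ be the set of index-$m$ critical points with gap $\gamma$ that are within reach $R$.

An *exit* is an index-1 saddle point from which a descent path converges to $0$. Its barrier is its value of $V$. If the path has length at most $R$, the exit is within reach $R$. Every nondegenerate exit therefore belongs to some $\mathcal S_1(R,\gamma)$.

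### 2.2. Iterative minimization

Let $\lambda$ be the smallest eigenvalue of $H(x)$, with unit eigenvector $v$. We use the auxiliary function implemented in [5], which also appears in [23]:

$$L(y;x)=V(y)-2\langle v,g(x)\rangle\langle v,y-x\rangle-\lambda\langle v,y-x\rangle^2 .$$

One cycle of the IMF is

$$x^{(j+1)}=\operatorname*{argmin}_{\|y-x^{(j)}\|\le\gamma/8}L(y;x^{(j)}). \tag{5}$$

### 2.3. Main results

Set

$$\Lambda=\lceil100R/\gamma\rceil,\qquad E=\exp\big(c_pR^2\log^4\Lambda\big),$$

where $c_p$ is a sufficiently large constant depending only on $p$. Thus $E$ does not depend on $n$, $d$ or $K$.

**Theorem 1.** *Under (A1) and (A2), the set $\mathcal S_m(R,\gamma)$ has at most $n^mE$ elements.*

We count operations in exact arithmetic, and charge symmetric eigenvalue problems their usual cubic cost.

**Theorem 2.** *Assume (A1) and (A2). After preprocessing $H_0$, $K$ and the $B_i$ in $O_p((n+d)^3)$ operations, Algorithm 1 uses at most $nE$ operations and evaluations of a single $\nabla\phi_i$ or $\nabla^2\phi_i$. It returns a list of initial states with the following properties.*

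1. *From every state on the list, (5) converges to an index-1 saddle point $s$, and $\|x^{(j)}-s\|\le\frac\gamma4\,8^{-2^j}$.*
2. *Every $s\in\mathcal S_1(R,\gamma)$ is the limit from some state on the list.*

One force evaluation consists of $n$ single-site evaluations, so the list costs the equivalent of $E$ force evaluations. This count does not include the subsequent runs of (5). The list may lead to the same saddle point several times, and to saddle points that are not exits.

The length bound follows from a barrier bound when the descent does not stall.

**Corollary 3.** *Assume (A1) and (A2), and let $\Delta,\eta>0$.*

1. *Let $s$ be an exit with gap $\gamma$ and barrier at most $\Delta$. Suppose that, after the first unit of length, the force on its descent path is at least $\eta$ until the path enters $\Omega$. Then $s\in\mathcal S_1(R,\gamma)$ with $R=1+\Delta/\eta+2\sqrt\Delta$.*
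2. *Let $K=I$. Suppose that on $\{0\le V\le\Delta\}$ we have $\|H\|\le\bar\lambda$, and that $H$ has no eigenvalue in $(-\gamma,\gamma)$ at the points of this set where $\|g\|\le\gamma^2$. Then every exit with barrier at most $\Delta$ lies in $\mathcal S_1(R,\gamma)$ with $R=3+14\bar\lambda\Delta/\gamma^3$.*

*In each case these exits number $O(n)$, and Algorithm 1 followed by (5) finds all of them.*

The condition in part 1 says that a descent with force tolerance $\eta$ does not stop before it reaches $\Omega$. The last theorem shows that restrictions of this kind are needed.

**Theorem 4.** *There are absolute positive constants $M,\mu,c,R_0,\Delta_0$ such that the following hold for potentials satisfying (A1) and (A2), with $p\le4$ and $H_0=K=I$.*

1. *For $R\ge R_0$ and $n\ge R^2$, the set $\mathcal S_1(R,1)$ can contain $ne^{cR^2}$ exits, all with barrier $\Delta_0$. In particular, there can be $e^{cn}$ exits with gap 1 and bounded barrier.*
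2. *If the exponential time hypothesis holds, no algorithm decides in time $e^{o(R^2)}n^{O(1)}$ whether $\mathcal S_1(R,1)$ contains a point with $V\le\Delta_0$.*
3. *For large even $n$, there can be $n^2/4$ nondegenerate exits within reach $R_0$.*

## 3. Localization of saddle points

### 3.1. The coupling graph

We fix the parameters

$$\varepsilon=\Lambda^{-6},\quad J=\Lambda^8,\quad\tau=\Lambda^{-44},\quad\kappa=3+\log J,\quad r=\lceil\log_2J\rceil,\quad k=\lfloor\kappa^2R^2\rfloor .$$

The numerical inequalities below follow from $\Lambda\ge100$, $R\le\Lambda/100$, $\gamma\ge100/\Lambda$ and $\kappa\le\Lambda/2$.

For $l=1,\dots,J$, let $P_l$ be the spectral projection of $Q$ for the interval $((l-1)/J,\,l/J]$. For Euclidean descent, this sorts the normal modes into $J$ frequency bands. Call two distinct sites $i,j$ *adjacent* if

$$\|B_jP_lB_i^*\|>\tau\quad\text{for some }l .$$

This graph depends only on the parameters and on linear data at the minimum. All distances between sites are distances in this graph.

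**Lemma 5.** *Every site has at most $p\tau^{-2}$ neighbors.*

*Proof.* By (1), in Hilbert–Schmidt norms,

$$\sum_{j,l}\|B_jP_lB_i^*\|_{\rm HS}^2\le\sum_l\|P_lB_i^*\|_{\rm HS}^2=\|B_i^*\|_{\rm HS}^2\le p .\qquad\square$$

For a set $C$ of sites, let $C^j$ be the set of sites within distance $j$ of $C$. Join two sites of $C$ when their distance is at most $2r+1$, and call the resulting components the *clusters* of $C$.

### 3.2. The core of a saddle point

Fix $s\in\mathcal S_m(R,\gamma)$ and a path $u(t)$ as in (4). Define

$$w_i=\sup_{t\le T}|B_iu(t)|,\qquad f_i(t)=\nabla\phi_i(B_iu(t)).$$

Since $w_i\le|B_iu(T)|+\int|B_i\dot u|\,dt$, Minkowski's inequality gives $\sum_iw_i^2\le R^2$. On the path, and at $s$, we also have

$$\|u\|\le R,\qquad|f|\le R^2/2,\qquad\|g\|\le2R^2,\qquad\|H\|\le2R .$$

The *core* is the set $C=\{i:w_i>1/\kappa\}$. It has at most $k$ elements. It is not empty, because $s\notin\Omega$.

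**Theorem 6.** *With this notation:*

(a) *$w_i\le\varepsilon$ for every $i\notin C^r$;*

(b) *$C$ has at most $m$ clusters.*

Both proofs use the larger set $S=\{i:w_i>1/J\}$, which has at most $R^2J^2\le\Lambda^{18}$ elements. If $A,A'\subset S$ are at distance at least 2, every block of $B_AP_lB_{A'}^*$ has norm at most $\tau$. Hence

$$\|B_AP_lB_{A'}^*\|\le|S|\,\tau\le\Lambda^{-26}. \tag{6}$$

### 3.3. Decay away from the core

*Proof of Theorem 6(a).* Let $\tilde Q=\sum_l\frac{l-1}JP_l$ and $\tilde K=\tilde Q^2$. Then $\|Q-\tilde Q\|\le1/J$ and $\|(K-\tilde K)Q^{-1}\|\le2/J$. We can therefore write (3) as

$$\dot u=-\tilde K(u+B^*f)+\rho,\qquad\int_{-\infty}^T\|\rho\|\,dt\le2R/J .$$

Apply variation of constants from an initial time tending to $-\infty$. The kernel of $\tilde K$ is the range of $P_1$, and $s=-B^*f(-\infty)$. We obtain

$$\|u(t)+(\mathcal Tf)(t)\|\le2R/J, \tag{7}$$

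where

$$(\mathcal Tf)(t)=P_1B^*f(-\infty)+\int_0^\infty\tilde Ke^{-\sigma\tilde K}B^*f(t-\sigma)\,d\sigma .$$

The linear map $\mathcal T$ has two properties that we need. First,

$$(\mathcal Tf)(t)=\sum_{l=1}^JP_lB^*\bar f_l(t), \tag{8}$$

where $\bar f_1=f(-\infty)$ and each other $\bar f_l(t)$ is a weighted average of values of $f$. Second,

$$\sup_t\|(\mathcal Tf)(t)\|\le\kappa\sup_t|f(t)|. \tag{9}$$

To prove (9), note that the nonzero eigenvalues of $\tilde K$ lie in $[J^{-2},1]$. Thus $\|\tilde Ke^{-\sigma\tilde K}\|$ is at most $1$ on $[0,1]$, at most $1/(e\sigma)$ on $[1,J^2]$, and at most $J^{-2}e^{-\sigma/J^2}$ afterwards. Its integral is at most $2+\log J$.

Now let $A_j$ be the set of sites of $S$ at distance at least $j$ from $C$, and put $b_j=\sup_t|B_{A_j}u(t)|$. For $j\ge2$, split $f$ into three parts and estimate their contributions to $B_{A_j}\mathcal Tf$.

- The set $A_{j-1}$ contains no core site. By (2), the part of $f$ on it has norm at most $b_{j-1}/(2\kappa)$. By (9), it contributes at most $b_{j-1}/2$.
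- The set $S\setminus A_{j-1}$ is at distance at least 2 from $A_j$. By (6) and (8), the part on it contributes at most $J\Lambda^{-26}R^2/2$.
- The part outside $S$ has norm at most $R/(2J)$, and contributes at most $\kappa R/(2J)$.

The last two terms and the error in (7) add up to less than $\varepsilon/4$. Hence $b_j\le b_{j-1}/2+\varepsilon/4$. Since $b_1\le R$,

$$b_{r+1}\le2^{-r}R+\varepsilon/2\le\varepsilon .$$

This proves the claim for sites in $S$. All other sites have $w_i\le1/J\le\varepsilon$. $\square$

### 3.4. Every cluster is unstable

The idea is that a stable cluster would stay where it is while the rest of the system relaxes. The path could then never enter $\Omega$.

*Proof of Theorem 6(b).* Let $C_1,\dots,C_\nu$ be the clusters, and put $S_\alpha=S\cap C_\alpha^r$. These sets are at mutual distance at least 2. By part (a), $w_i\le\varepsilon$ outside their union. Fix $\alpha$, and write $A=S_\alpha$ and $A'=\bigcup_{\beta\ne\alpha}S_\beta$.

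*Step 1: a projection for the cluster.* Let $\Pi^l$ be the orthogonal projection onto the right singular vectors of $B_AP_l$ with singular values greater than $\Lambda^{-10}$. Its range lies in that of $P_l$. Thus $\Pi=\Pi_\alpha=\sum_l\Pi^l$ is an orthogonal projection commuting with $\tilde Q$. We claim that

$$\|Q\Pi-\Pi Q\|\le\frac2J,\qquad\|B_A(I-\Pi)\|\le\varepsilon,\qquad\|B_{A'}\Pi\|\le\varepsilon,\qquad\|\Pi_\alpha\Pi_\beta\|\le\varepsilon\quad(\beta\neq\alpha). \tag{10}$$

The first bound follows from $\|Q-\tilde Q\|\le1/J$. For the second,

$$|B_A(I-\Pi)v|\le\Lambda^{-10}\sum_l\|P_lv\|\le\Lambda^{-10}\sqrt J\,\|v\|=\varepsilon\|v\| .$$

For the other two, write $\Pi^lv=P_lB_A^*c_l$ with $|c_l|\le\Lambda^{10}\|P_lv\|$. Then (6) gives $|B_{A'}\Pi v|\le\Lambda^{-16}\sqrt J\|v\|\le\varepsilon\|v\|$. Using this representation for both clusters gives

$$|\langle\Pi_\alpha v,\Pi_\beta v'\rangle|\le\Lambda^{-6}\sum_l\|P_lv\|\,\|P_lv'\|\le\varepsilon\|v\|\,\|v'\| .$$

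*Step 2: the energy of the cluster almost decreases.* On the range of $\Pi$, define

$$W(y)=\tfrac12\|y\|^2+\sum_{i\in A}\phi_i(B_iy).$$

Put $y(t)=\Pi u(t)$ and $y_0=\Pi s$. We treat separately the sites in $A$, those in $A'$, and the rest. By (2) and (10),

$$\|\Pi g(u)-\nabla W(y)\|\le\varepsilon R^2+\tfrac12\varepsilon R^2+\tfrac12\varepsilon R\le\Lambda^{-4}. \tag{11}$$

In particular, $\|\nabla W(y_0)\|\le\Lambda^{-4}$. Moreover,

$$\langle\Pi g,\dot u\rangle=-\|\Pi Qg\|^2-\langle(Q\Pi-\Pi Q)g,Qg\rangle\le\frac{4R^2}J\|Qg\| .$$

Together with (11), this gives $\frac d{dt}W(y)\le(\Lambda^{-4}+4R^2/J)\|Qg\|$. The error is proportional to the speed, so the duration of the path does not matter. Integrating and using (4), we find

$$W(y(t))\le W(y_0)+\Lambda^{-3}\qquad\text{for all }t\le T. \tag{12}$$

*Step 3: the cluster has a negative direction.* Let $H_\alpha$ be the restriction of $\Pi H(s)\Pi$ to the range of $\Pi$. The same division of the sites gives

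$$\|(I-\Pi)H(s)\Pi\|\le3R\varepsilon,\qquad\|H_\alpha-\nabla^2W(y_0)\|\le3R\varepsilon. \tag{13}$$

Since $s$ has gap $\gamma$, every eigenvalue of $H_\alpha$ has modulus at least $\gamma-3R\varepsilon\ge3\gamma/4$.

Suppose that none is negative. Then $\nabla^2W(y_0)\ge\frac\gamma2I$. On the sphere $\|y-y_0\|=1/\Lambda$, Taylor's formula gives

$$W(y)-W(y_0)\ge-\Lambda^{-5}+\tfrac\gamma4\Lambda^{-2}-\tfrac16\Lambda^{-3}>\Lambda^{-3}.$$

By (12), $y(t)$ never reaches this sphere, so $\|y(t)-y_0\|<1/\Lambda$ for all $t\le T$. As $u(T)\in\Omega$, it follows that

$$|B_iy_0|\le\tfrac12+\varepsilon R+\Lambda^{-1}\le1\qquad(i\in A).$$

By (2) we then have $\|\nabla W(y_0)\|\ge\frac12\|y_0\|$, and so $\|y_0\|\le2\Lambda^{-4}$. Consequently, for all $i\in A$ and $t\le T$,

$$|B_iu(t)|\le\|y(t)\|+\varepsilon R\le\Lambda^{-1}+2\Lambda^{-4}+\varepsilon R\le2/\Lambda\le1/\kappa .$$

This is impossible, because $A$ contains a core site. Hence $H_\alpha$ has a unit eigenvector $v_\alpha$ with eigenvalue in $[-2R,-3\gamma/4]$.

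*Step 4: the negative directions are independent.* For $\beta\ne\alpha$, (10) and (13) give

$$|\langle v_\beta,H(s)v_\alpha\rangle|\le2R\varepsilon+3R\varepsilon=5R\varepsilon .$$

Since $\nu\le k\le\Lambda^4$, we have $5R\varepsilon\nu<3\gamma/4$. The matrix $(\langle v_\beta,H(s)v_\alpha\rangle)$ is therefore negative definite by diagonal dominance. Hence $\nu\le m$. $\square$

## 4. The search algorithm

### 4.1. Choice of initial states

By Theorem 6, the core of a transition state is a single small cluster. We guess this cluster and the strains on it, and compute the response of its surroundings.

Let $[z]$ be the projection of $z\in\mathbb R^p$ onto the ball of radius $1/2$. A *trial* is a pair $(C,\xi)$ of the following kind. The set $C$ consists of between 1 and $k$ sites. The vector $\xi\in(\mathbb R^p)^C$ lies on the cubic grid of mesh $\varepsilon/\sqrt{pk}$ and satisfies $|\xi|\le2R$. For a trial, define

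$$F(u)=-\sum_{i\in C}B_i^*\nabla\phi_i(\xi_i)-\sum_{i\in C^r\setminus C}B_i^*\nabla\phi_i([B_iu]),$$

$$V_C(u)=\tfrac12\|u\|^2+\sum_{i\in C^{r+1}}\phi_i(B_iu).$$

The *trial state* is the result of applying $F$ to $0$ a total of $r$ times.

> **Algorithm 1.**
>
> *Preprocessing.* Compute the coupling graph and the blocks $G_{ij}=B_iB_j^*$.
>
> *For each trial $(C,\xi)$ in which $C$ has one cluster:*
>
> 1. Compute the trial state $x$.
> 2. Test whether $\|\nabla V_C(x)\|\le\gamma^2/100$.
> 3. Test whether $\nabla^2V_C(x)$ has exactly one negative eigenvalue and none in $(-4\gamma/5,\,4\gamma/5)$.
> 4. If both tests succeed, add $x$ to the list.

Each trial state has the form $x=-B^*f$, with $f$ supported in $C^r$. It is stored as $f$.

**Lemma 7.** *Every $s\in\mathcal S_m(R,\gamma)$ is within $\Lambda^{-5}$ of the state of a trial with at most $m$ clusters.*

*Proof.* Let $C$ be the core of $s$, which has at most $m$ clusters by Theorem 6(b). Choose $\xi$ on the grid with $|\xi-B_Cs|\le\varepsilon$. By (2), $F$ is $\frac12$-Lipschitz.

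Compare $F(s)$ with $s=-\sum_iB_i^*\nabla\phi_i(B_is)$. The terms in $C$ differ by at most $2R\varepsilon$ in total. Those in $C^r\setminus C$ agree. The omitted terms have total norm at most $\varepsilon R/2$, by Theorem 6(a). Thus $\|F(s)-s\|\le3R\varepsilon$. After $r$ iterations, the distance to $s$ is at most $2^{-r}R+6R\varepsilon\le\Lambda^{-5}$. $\square$

The next lemma justifies testing with $V_C$ in place of $V$.

**Lemma 8.** *At every trial state, the gradients of $V$ and $V_C$ differ by at most $\varepsilon$, and so do their Hessians.*

*Proof.* By (2), $\|F(u)\|\le2R^2+\frac14\|u\|$, so all iterates have norm at most $3R^2$. Hence $x=-B^*f$ with

$$\sum_j|f_j|\le\tfrac12(4R^2+9R^4)\le7R^4 .$$

A site $i\notin C^{r+1}$ is adjacent to no $j\in C^r$, so $\|G_{ij}\|\le J\tau$ for these $j$. Therefore $|B_ix|\le7R^4J\tau\le\Lambda^{-32}$. Both claims now follow from (2) and $\|x\|\le3R^2$. $\square$

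### 4.2. Convergence of the IMF

We need the quadratic convergence result of [4,5] with a radius independent of the dimension.

**Lemma 9.** *Let $s$ be an index-1 saddle point with gap $\gamma/2$, and let $\|x-s\|\le\gamma/16$. Then the next iterate $x^+$ of (5) is unique, and*

$$\|x^+-s\|\le(4/\gamma)\|x-s\|^2 .$$

*Proof.* The operator $H(x)$ has one negative eigenvalue, and all its eigenvalues have modulus at least $7\gamma/16$. On the ball in (5), the Hessian of $L$ is therefore

$$H(y)-2\lambda\,v\otimes v\ge(7\gamma/16-\gamma/8)I\ge(\gamma/4)I .$$

The ball contains $s$. Since $g(s)=0$ and $H(x)v=\lambda v$,

$$\nabla L(s;x)=-2\langle v,\,g(x)+H(x)(s-x)\rangle v,$$

which has norm at most $\|x-s\|^2$. Strong convexity and the optimality of $x^+$ give $\frac\gamma4\|x^+-s\|\le\|\nabla L(s;x)\|$. $\square$

### 4.3. Completeness and cost

*Proof of Theorem 1.* By Lemma 5, at most $D=(1+p\tau^{-2})^{2r+1}$ sites lie within distance $2r+1$ of a given site. Note that $\log D=O_p(\log^2\Lambda)$.

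A cluster of $j$ sites can be traversed along a spanning tree in $2(j-1)$ jumps, each with at most $D$ choices. A set with at most $k$ sites and at most $m$ clusters is thus determined by $m$ starting sites and a word of length $2k$ in $D+1$ letters. The extra letter ends a cluster and pads the word. The number of trials with at most $m$ clusters is therefore at most

$$n^m(D+1)^{2k}\big(1+4R\sqrt{pk}/\varepsilon\big)^{pk}=n^m\exp\big(O_p(R^2\log^4\Lambda)\big). \tag{14}$$

If $s$ has gap $\gamma$ and $s'$ is another critical point, then

$$0=\|g(s')\|\ge\gamma\|s'-s\|-\tfrac12\|s'-s\|^2,$$

so $\|s'-s\|\ge2\gamma$. Each trial state is thus within $\Lambda^{-5}$ of at most one element of $\mathcal S_m(R,\gamma)$. Lemma 7 completes the proof. $\square$

*Proof of Theorem 2.* Let $x$ be on the list. By Lemma 8, $\|g(x)\|\le\gamma^2/64$. Also $H(x)$ has index 1 and no eigenvalue of modulus below $3\gamma/4$.

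On the ball of radius $\gamma/32$ about $x$, the map $y\mapsto y-H(x)^{-1}g(y)$ is $\frac1{24}$-Lipschitz, and it moves $x$ by at most $\gamma/48$. It therefore has a fixed point $s$ in that ball. This is an index-1 saddle point with gap $\gamma/2$. Since $\frac4\gamma\|x-s\|\le\frac18$, Lemma 9 gives part 1.

For part 2, let $s\in\mathcal S_1(R,\gamma)$, and take $x$ from Lemma 7. Then $\|g(x)\|\le3R\Lambda^{-5}$ and $\|H(x)-H(s)\|\le\Lambda^{-5}$. By Lemma 8, $x$ passes both tests. By Lemma 9, the IMF converges from $x$ to $s$.

It remains to count operations. The preprocessing consists of factorizing $H_0$, diagonalizing $Q$, and forming the blocks $B_iP_lB_j^*$ for the at most $d$ nonempty bands. This costs $O_p((n+d)^3)$.

A trial uses only the principal submatrix $\hat G$ of $(G_{ij})$ on $C^{r+1}$, whose order is at most $pkD$. Indeed, for $x=-B^*f$:

- The strains on $C^{r+1}$ are $z=-\hat Gf$.
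- We have $\|\nabla V_C(x)\|^2=e^{\mathsf T}\hat Ge$, where $e_i=\nabla\phi_i(z_i)-f_i$.
- The eigenvalues of $\nabla^2V_C(x)$ other than 1 are those of $I+\hat G^{1/2}\operatorname{diag}(\nabla^2\phi_i(z_i))\hat G^{1/2}$.

Each trial therefore costs $\exp(O_p(\log^2\Lambda))$. Multiplying by (14) with $m=1$ gives the bound $nE$. $\square$

### 4.4. Random initial states

The enumeration can be replaced by sampling, as suggested in [5]. Choose the starting site, the word and the grid point in (14) uniformly at random, and discard invalid choices. A given $s\in\mathcal S_1(R,\gamma)$ is then obtained with probability at least $1/(nE)$. By Theorem 1 and a union bound,

$$\lceil nE\log(nE/\delta)\rceil$$

independent trials find all of $\mathcal S_1(R,\gamma)$ with probability at least $1-\delta$. This stopping rule needs no assumption about the relative frequencies with which saddle points are found, in contrast to the confidence estimates of [15].

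## 5. Examples

The two examples below prove Theorem 4. They are written in the original variables and have $H_0=I$. The constants $M$ and $\mu$ are absolute, so normalization changes lengths and energies only by absolute factors.

### 5.1. A branching valley

Take a Boolean formula in $N$ variables whose clauses have at most three literals. Assume that each variable occurs in at most $b$ clauses, where $b$ is an absolute constant. For $(q,x)\in\mathbb R\times\mathbb R^N$, put $\theta=q/\sqrt N$ and $q_*=6\sqrt N$. Define

$$V=h(q)+\sum_{i=1}^NU(\theta,x_i)+\beta(\theta)\sum_{\text{clauses }j}\pi_j(x),$$

$$U(\theta,z)=\tfrac14\omega(z)^4-\tfrac12\alpha(\theta)\omega(z)^2+\tfrac14\max(\alpha(\theta),0)^2 .$$

The ingredients are smooth and are chosen as follows.

- The function $h$ equals $q^2/2$ for $q\le1$ and $2-(q-q_*)^2/2$ for $q\ge q_*-1$. It has $h'>0$ on $(0,q_*)$, and $h'''$ is bounded independently of $N$.
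- The function $\alpha$ is nondecreasing. It equals $-1$ for $\theta\le1$, vanishes near $\theta=3/2$, and equals $1$ for $\theta\ge2$.
- The function $\beta$ is nondecreasing. It equals $0$ for $\theta\le3$ and $1$ for $\theta\ge4$.
- The function $\omega$ is odd and bounded, with bounded derivatives and $\omega'>0$. It equals $z$ on $[-2,2]$.
- The function $\pi_j$ depends on the variables of clause $j$, takes values in $[0,1]$, and has uniformly bounded derivatives. Near each sign vector it is constant, equal to 1 if the clause is violated and 0 otherwise.

The site variables are $q$, the pairs $(\theta,x_i)$, and $\theta$ together with the variables of each clause. So $n=O(N)$, and (A1) and (A2) hold with $p=4$ and $\mu=1/(2+b)$.

*Critical points.* If $U_z=0$, then $\omega=0$ or $\omega^2=\alpha$. In both cases $U_\theta\ge0$. For $\theta\ge2$ we have $U_\theta=0$ everywhere. The clause terms vanish for $\theta\le3$ and are nondecreasing in $\theta$. It follows that $\partial_qV>0$ at every point with $0<q<q_*$ and $\nabla_xV=0$. For $q<0$ or $q>q_*$ we have $\partial_qV=h'\ne0$, and the only critical point with $q=0$ is the origin.

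Thus every other critical point has $q=q_*$. Each sign vector $\sigma\in\{\pm1\}^N$ gives a critical point $(q_*,\sigma)$ with Hessian $\operatorname{diag}(-1,2,\dots,2)$. Its energy is 2 plus the number of violated clauses.

*Descent paths.* From $(q_*,\sigma)$, the coordinate $q$ decreases with $x=\sigma$ fixed until $\theta=2$. Afterwards $x=z\sigma$ by symmetry, and

$$\dot q=-h'(q)-\sqrt N\,U_\theta(\theta,z),\qquad\dot z=-U_z(\theta,z).$$

Both $q$ and $z$ stay positive. The velocity $(\dot q,\dot z)$ solves a linear system whose off-diagonal coefficients are positive multiples of $-U_{\theta z}=\alpha'\omega\omega'\ge0$. Both components start nonpositive, so they remain nonpositive. The path is therefore monotone and converges to a critical point, which must be the origin. Its length is at most $q_*+\sqrt N=7\sqrt N$.

*Proof of Theorem 4(1).* With no clauses, there are $N+1$ sites and $2^N$ exits with gap 1, barrier 2 and reach $O(\sqrt N)$. Choose $N$ to be a small constant multiple of $R^2$. Take $\lfloor n/(N+1)\rfloor$ independent copies, and pad with zero terms. Placing one copy at an exit and the others at the origin gives at least $n2^N/(2N+2)$ exits. $\square$

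*Proof of Theorem 4(2).* At $q=q_*$ we have $U=\frac14(\omega^2-1)^2$. Hence $V\le2$ there exactly when $x$ is a satisfying sign vector. With $R$ a suitable multiple of $\sqrt N$, the decision problem is thus equivalent to satisfiability of the formula. By the sparsification lemma [24] and the usual copying of variables, the exponential time hypothesis excludes a $2^{o(N)}$ algorithm for these formulas, for a suitable absolute $b$. $\square$

### 5.2. Weakly bound defects

*Proof of Theorem 4(3).* Let $n=2N$ and $(q,x)\in\mathbb R^N\times\mathbb R^N$. Define

$$V=\sum_j\frac{1-\cos\pi q_j}{\pi^2}+\sum_i\Big[\psi(x_i)+N^{-3}Y_0(x_i)+N^{-3}\chi\Big(\sum_jq_j\Big)Y_1(x_i)\Big].$$

The four functions are smooth and independent of $N$.

- The function $\psi$ equals $z^2/2$ for $z\le1/2$, has $\psi'>0$ on $(0,1)$, and is constant on $[1,\infty)$.
- The function $Y_0$ is nondecreasing, vanishes for $z\le1/2$, and has slope 1 on $[1,\infty)$.
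- The function $Y_1$ is supported in $[2,4]$, and $Y_0+Y_1$ has a nondegenerate local minimum at 3.
- The function $\chi$ equals 0 below $1/3$ and 1 above $2/3$.

Use the site variables $q_j$ and $(N^{-1}\sum_jq_j,\,x_i)$. The factor $N^{-3}$ keeps all third derivatives bounded, and (A2) holds with $\mu=1/2$.

For every pair $(i,j)$, the point $(q,x)=(e_j,3e_i)$ is a nondegenerate index-1 saddle point, with gap of order $N^{-3}$. On its descent path, only $q_j$ moves until it reaches $2/3$. From then on, the coupling exerts a force $O(N^{-3})$ on each $q$-coordinate and on $x_i$. The other $q$-coordinates stay of size $O(N^{-3})$, so $\sum_lq_l=q_j+O(N^{-2})$.

For large $N$, the coordinate $q_j$ falls below $1/4$ within a bounded time and remains there. The coupling then vanishes, and each coordinate converges monotonically to zero. The total length is bounded independently of $N$, and there are $N^2$ such exits. $\square$

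## 6. Summary

For a partially separable potential with a uniformly stable minimum, a saddle point of index $m$ with bounded reach and a spectral gap consists of at most $m$ small clusters. Hence there are only linearly many such transition states. The responses of the system to forces on single clusters form a complete set of initial states for them. Both restrictions are needed, and the exponential dependence on the squared path length cannot be removed.

Several questions remain. The constants and the logarithmic factors have not been optimized, and the best dependence on $\gamma$ is unknown. The algorithm needs access to the individual terms of the potential. Corollary 3(2) is proved only for descent in the energy metric. Finally, the bounds deteriorate when the stability constant tends to zero with the system size, as may happen in glasses.

## Appendix A. Path length and barrier height

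*Proof of Corollary 3.* The energy decreases along the path, per unit length, at a rate equal to the force. Its total decrease is at most $\Delta$.

(1) The path enters $\Omega$ after length at most $1+\Delta/\eta$. At that point $\frac14\|u\|^2\le V(u)\le\Delta$, which gives (4).

(2) Let $\varphi(t)=\|g(u(t))\|^2$, so that the length is $\int\sqrt\varphi\,dt$. We have $\dot\varphi=-2\langle g,Hg\rangle$, which is locally Lipschitz. Almost everywhere on the set where $\|g\|\le\gamma^2$,

$$\ddot\varphi\ge4\|Hg\|^2-2\|g\|^3\ge2\gamma^2\varphi .$$

Let $(t_1,t_2)$ be a maximal interval, possibly unbounded, on which $\|g\|<\gamma^2$. The comparison principle gives

$$\varphi(t)\le\gamma^4\big(e^{-\sqrt2\gamma(t-t_1)}+e^{-\sqrt2\gamma(t_2-t)}\big).$$

The corresponding arc therefore has length at most $3\gamma$.

Call such an interval *deep* if $\|g\|$ falls below $\gamma^2/2$ on it. Unless it is the whole line, a deep interval contains an arc on which $\|g\|$ passes between $\gamma^2/2$ and $\gamma^2$. This arc has length at least $\gamma^2/(2\bar\lambda)$, so it lowers the energy by at least $\gamma^4/(4\bar\lambda)$. Hence there are at most $1+4\bar\lambda\Delta/\gamma^4$ deep intervals.

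Outside them the force is at least $\gamma^2/2$, so the remaining length is at most $2\Delta/\gamma^2$. Since $\bar\lambda\ge1\ge\gamma$, the total length is at most $3+14\bar\lambda\Delta/\gamma^3$. The exit itself has gap $\gamma$ by assumption.

The final assertion follows from Theorems 1 and 2. $\square$

## References

[1] G. Henkelman, H. Jónsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, J. Chem. Phys. 111 (1999) 7010.

[2] N. Mousseau, G.T. Barkema, Traveling through potential energy landscapes of disordered materials: the activation–relaxation technique, Phys. Rev. E 57 (1998) 2419.

[3] W. E, X. Zhou, The gentlest ascent dynamics, Nonlinearity 24 (2011) 1831.

[4] W. Gao, J. Leng, X. Zhou, An iterative minimization formulation for saddle point search, SIAM J. Numer. Anal. 53 (2015) 1786.

[5] W. Gao, J. Leng, X. Zhou, Iterative minimization algorithm for efficient calculations of transition states, J. Comput. Phys. 309 (2016) 69.

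[6] A. Levitt, C. Ortner, Convergence and cycling in walker-type saddle search algorithms, arXiv:1607.08875.

[7] S. Gu, H. Zhang, X. Zhang, X. Zhou, Iterative proximal-minimization for computing saddle points with fixed index, arXiv:2501.14840.

[8] B. Shi, L. Zhang, Q. Du, A stochastic algorithm for searching saddle points with convergence guarantee, arXiv:2510.14144.

[9] Q. Du, B. Shi, A second-order method for locating critical points of prescribed index on energy landscapes, arXiv:2609.11038.

[10] T. Lelièvre, P. Parpas, Using Witten Laplacians to locate index-1 saddle points, arXiv:2212.10135.

[11] B. Yu, L. Zhang, Global optimization-based dimer method for finding saddle points, arXiv:1910.05703.

[12] K.M. Westerberg, C.A. Floudas, Locating all transition states and studying the reaction pathways of potential energy surfaces, J. Chem. Phys. 110 (1999) 9259.

[13] J.P.K. Doye, D.J. Wales, Saddle points and dynamics of Lennard-Jones clusters, solids, and supercooled liquids, J. Chem. Phys. 116 (2002) 3777.

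[14] D.J. Wales, J.P.K. Doye, Stationary points and dynamics in high-dimensional systems, J. Chem. Phys. 119 (2003) 12409.

[15] L. Xu, G. Henkelman, Adaptive kinetic Monte Carlo for first-principles accelerated dynamics, J. Chem. Phys. 129 (2008) 114104.

[16] H. Xu, Y.N. Osetsky, R.E. Stoller, Simulating complex atomistic processes: on-the-fly kinetic Monte Carlo scheme with selective active volumes, Phys. Rev. B 84 (2011) 132103.

[17] V. Ehrlacher, C. Ortner, A.V. Shapeev, Analysis of boundary conditions for crystal defect atomistic simulations, Arch. Ration. Mech. Anal. 222 (2016) 1217.

[18] J. Braun, M.H. Duong, C. Ortner, Thermodynamic limit of the transition rate of a crystalline defect, Arch. Ration. Mech. Anal. 238 (2020) 1413.

[19] P.-L. Lions, The concentration-compactness principle in the calculus of variations. The locally compact case, part 1, Ann. Inst. H. Poincaré Anal. Non Linéaire 1 (1984) 109.

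[20] B. Sharp, Compactness of minimal hypersurfaces with bounded index, J. Differential Geom. 106 (2017) 317.

[21] H. Kanzaki, Point defects in face-centred cubic lattice I. Distortion around defects, J. Phys. Chem. Solids 2 (1957) 24.

[22] A. Griewank, Ph.L. Toint, Partitioned variable metric updates for large structured optimization problems, Numer. Math. 39 (1982) 119.

[23] N. Gould, C. Ortner, D. Packwood, An efficient dimer method with preconditioning and linesearch, arXiv:1407.2817.

[24] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001) 512.
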